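\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cn}{\boldsymbol{c}}

\title{Classification aggregation without unanimity:\\ how many individuals does it take to escape dictatorship?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals classify $m$ objects into $\rho$ categories, and both their classifications and the collective one must belong to a given domain. On the domain of all surjective classifications with $m>\rho$, Cailloux, Hervouin, Ozkes and Sanver showed that independence still leads to an essential dictatorship when unanimity is weakened to citizen sovereignty. We study how far this extends to other domains. For every fixed $\rho\geq3$ and all large $m$, we construct a domain of surjective classifications on which every unanimous and independent aggregation function is a dictatorship. On this domain the citizen sovereign impossibility holds below a threshold of $(\rho-1)^{(\rho-1)m-O(\sqrt m)}$ individuals, and fails from that threshold on. We also prove a matching upper bound: on any domain, if the citizen sovereign impossibility fails at all, it fails with at most $(\rho-1)^{(\rho-1)m+O(\sqrt m\log m)}$ individuals. With three categories the worst case is thus $4^{m+o(m)}$ individuals, whereas three are known to suffice under unanimity.
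\end{abstract}

\section{Introduction}

\citet{MM16} proved that surjective classifications into at least three categories cannot be aggregated object by object, in a way that respects unanimity, except by a dictatorship. \citet{CHOS24} showed that unanimity is hardly needed when there are more objects than categories. It is enough to assume citizen sovereignty, which asks that each object can end up in each category. One individual then determines the outcome, up to a permutation of the categories. This parallels the strengthening of Arrow's theorem by \citet{Wilson72}.

\citet{CHOS24} ask whether their result carries over to more general frameworks. The first one they name is that of \citet{DH10}, where surjectivity is replaced by an arbitrary feasibility constraint, or domain, which binds the individuals and society alike. Under unanimity, impossibility in this framework is decided by small societies. If a domain with $\rho$ categories admits a unanimous, independent and non-dictatorial aggregation function, then it admits one for at most $\max\{3,\rho\}$ individuals, whatever the number $m$ of objects \citep{SX15}. Without unanimity, \citet{Filmus25} obtained a reduction to two individuals for a stronger form of impossibility, which constrains all independent aggregation functions, citizen sovereign or not.

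We show that citizen sovereignty admits no such reduction once there are three categories. We construct domains of surjective classifications on which the unanimous impossibility holds for every number of individuals, while the citizen sovereign impossibility holds precisely below a threshold that is exponential in $m$. For instance, there is a domain with three categories and $164$ objects on which a citizen sovereign and independent function can avoid dictatorship if and only if there are at least $4^{81}>10^{48}$ individuals. We then prove that the exponential rate of the construction cannot be improved. For each fixed $\rho\geq 3$, the largest finite threshold is
\[
(\rho-1)^{(\rho-1)m+o(m)}.
\]

Section~\ref{sec:notions} sets up the model and gives a small example. Section~\ref{sec:results} proves the two bounds. Section~\ref{sec:remarks} relates them to earlier work.

\section{Basic notions and notation}\label{sec:notions}

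Write $[k]=\{1,\dots,k\}$. Let $N=[n]$ be the set of \emph{individuals}, with $n\geq2$, and let $X$ be a set of $m$ \emph{objects}. The set of \emph{categories} is $P=\{0,1,\dots,\ell\}$, where $\ell=\rho-1$. We assume throughout that $\rho\geq3$, and we write $L=P\setminus\{0\}$.

An \emph{assignment} is a map $c:X\to P$. A \emph{classification} is a surjective assignment, and $\C$ denotes the set of classifications. A \emph{domain} is a set $\D\subseteq P^X$ such that for all $x\in X$ and $p\in P$, some $c\in\D$ has $c(x)=p$. We view a \emph{profile} $\cn=(c_1,\dots,c_n)\in\D^N$ as a matrix with one row per individual. Its \emph{column} at $x$ is $\cn_x=(c_i(x))_{i\in N}$. Every element of $P^N$ is the column at $x$ of some profile.

A \emph{classification aggregation function} (CAF) on $\D$ is a map $\alpha:\D^N\to\D$. It is \emph{independent} if there are maps $\alpha_x:P^N\to P$ with $\alpha(\cn)(x)=\alpha_x(\cn_x)$ for all $\cn$ and $x$. It is \emph{unanimous} if $\alpha(c,\dots,c)=c$ for all $c\in\D$. It is \emph{citizen sovereign} if for all $x$ and $p$ some profile has $\alpha(\cn)(x)=p$. For an independent CAF this says that each $\alpha_x$ is onto. Every unanimous CAF is citizen sovereign. A CAF is \emph{anonymous} if it is invariant under permutations of the individuals.

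A CAF is a \emph{dictatorship} if some $d\in N$ satisfies $\alpha(\cn)=c_d$ for all $\cn$. It is \emph{essentially a dictatorship} if there are $d\in N$ and permutations $\pi_x$ of $P$ such that $\alpha(\cn)(x)=\pi_x(c_d(x))$ for all $\cn$ and $x$.\footnote{\citet{CHOS24} use one permutation for all objects. Our results hold under that convention too. Theorem~\ref{thm:lower} does not involve the permutations. For Theorem~\ref{thm:upper}, a CAF that depends on a single individual can already be realized with $n=2$.}

The \emph{threshold} $\nu(\D)$ is the least $n$ for which $\D$ admits a citizen sovereign and independent CAF that is not essentially a dictatorship. We set $\nu(\D)=\infty$ if there is no such $n$. Additional individuals can always be ignored, so the citizen sovereign impossibility holds on $\D$ exactly when $n<\nu(\D)$. Theorem~1 of \citet{CHOS24} gives $\nu(\C)=\infty$ for $m>\rho$. We write $\nu(m,\rho)$ for the largest \emph{finite} threshold of a domain with $m$ objects and $\rho$ categories.

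The two impossibilities can differ on very simple domains.

\begin{example}\label{ex:jury}
A jury of three classifies six candidates as receiving a first prize ($1$), a second prize ($2$), or nothing ($0$). It must either award exactly one first prize and three second prizes, or award at most one prize in total. Let $\alpha$ give a first prize to a candidate whom all three jurors put in category $1$, a second prize to a candidate whom exactly two jurors put in category $1$, and nothing to the others. Table~\ref{tab:jury} shows two profiles.

No juror awards two first prizes, so $\alpha$ awards at most one prize and is a CAF. It is independent, citizen sovereign and anonymous. Yet by Lemma~\ref{lem:rigid} below, every unanimous and independent CAF on this domain is a dictatorship, for juries of any size.
\end{example}

\begin{table}[ht]
\centering
\caption{The CAF of Example~\ref{ex:jury} at two profiles.}\label{tab:jury}
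\smallskip
$\begin{array}{l@{\qquad}cccccc@{\qquad\quad}cccccc}\toprule
 &\multicolumn{6}{c@{\qquad\quad}}{\cn}&\multicolumn{6}{c}{\cn'}\\ \midrule
\text{juror 1}&1&2&2&2&0&0& 1&2&2&2&0&0\\
\text{juror 2}&1&0&2&2&2&0& 1&0&2&2&2&0\\
\text{juror 3}&1&0&0&0&0&0& 0&1&2&2&0&2\\ \midrule
\text{outcome}&1&0&0&0&0&0& 2&0&0&0&0&0\\ \bottomrule
\end{array}$
\end{table}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:lower}
Let $\rho\geq3$, $k\geq\rho^2$ and $m\geq k^2+3\rho k+2$, and put $n_0=(\rho-1)^{(\rho-1)k^2}$. There is a domain $\D\subseteq\C$ with $m$ objects and $\rho$ categories such that:
\begin{enumerate}
\item[(i)] for every $n$, every unanimous and independent CAF on $\D$ is a dictatorship;
\item[(ii)] for $n<n_0$, every citizen sovereign and independent CAF on $\D$ is a dictatorship;
\item[(iii)] for $n\geq n_0$, some citizen sovereign and independent CAF on $\D$ depends on every individual.
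\end{enumerate}
In particular, $\nu(\D)=n_0$.
\end{theorem}

The proof rests on two lemmata. Lemma~\ref{lem:count} concerns a domain $\A$ and a subset $\A^+$ such that a citizen sovereign and independent CAF needs $n_0$ individuals to keep its outcomes in $\A^+$. Lemma~\ref{lem:rigid} generalizes Example~\ref{ex:jury}. We will use it to force every such CAF other than a dictatorship to accomplish this task.

We first define $\A$ and $\A^+$. A \emph{test} is a pair $\theta=(u,t)\in[k]\times L$. Let $X'$ consist of the following $k^2+2\rho k+2$ objects:
\[
x_{u,v}\ \ (u,v\in[k]),\qquad y_v,\ g_v\ \ (0\leq v\leq k),\qquad e_\theta,\ e'_\theta\ \ (\theta\text{ a test}).
\]
We only consider assignments $c\in P^{X'}$ that satisfy the following condition.
\begin{enumerate}
\item[(A1)] For each test $\theta$, exactly one of $c(e_\theta)$ and $c(e'_\theta)$ is nonzero.
\end{enumerate}
The nonzero value is the \emph{level} of $c$ at $\theta$. We say that $c$ \emph{claims} $\theta$ if $c(e_\theta)\neq0$, and that $c$ \emph{flags} $\theta$ if its level at $\theta$ is at least $2$. Let $\A$ be the set of assignments that satisfy (A1) and the next three conditions.
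\begin{enumerate}
\item[(A2)] There is no $v\in\{0,\dots,k\}$ with $c(g_v)=c(y_v)\neq0$.
\item[(A3)] If $c(y_0)=t\in L$ and $c(x_{u,v})=c(y_v)\neq0$ for all $v\in[k]$, then $c$ does not claim $(u,t)$.
\item[(A4)] Either $c$ claims some test, or $c(g_v)\neq0$ for some $v$.
\end{enumerate}
Let $\A^+$ be the set of $c\in\A$ that satisfy two further conditions.
\begin{enumerate}
\item[(A5)] If $c(y_0)=t\in L$, and $c(x_{u,v})=t$ and $c(y_v)\neq0$ for all $v\in[k]$, then $c$ does not flag $(u,t)$.
\item[(A6)] Either $c$ flags some test, or $c(g_v)\neq0$ for some $v$.
\end{enumerate}
The set $\A$ is a domain. Indeed, (A2) and (A3) hold whenever at most one of the objects $x_{u,v},y_v,g_v$ has a nonzero category. The claims and levels are then arbitrary, provided that some test is claimed.

\begin{lemma}\label{lem:count}
There is a citizen sovereign and independent CAF on $\A$ with all its outcomes in $\A^+$ if and only if $n\geq n_0$.
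\end{lemma}

\begin{proof}
Let $H$ be the set of arrays $h=(h_{u,v})_{u,v\in[k]}$ of maps $h_{u,v}:L\to L$. Note that $|H|=n_0$.

\smallskip
\emph{Necessity.} Suppose that $\beta$ is such a CAF and that $n<n_0$. For each object $x$ and each $t\in L$, fix a column $w^{x,t}\in P^N$ with $\beta_x(w^{x,t})=t$. Call individual $i$ \emph{regular} if $t\mapsto w_i^{y_v,t}$ is a permutation of $L$ for every $v\in\{0,\dots,k\}$. Say that a regular individual $i$ \emph{matches} $h\in H$ if
\begin{equation}\label{eq:match}
w_i^{x_{u,v},\,t}=w_i^{y_v,\,h_{u,v}(t)}\qquad\text{for all }u,v\in[k]\text{ and }t\in L.
\end{equation}
By regularity she matches at most one array. We can therefore fix an $h\in H$ that nobody matches.

For each test $\theta=(u,t)$ we define a profile $\cn^\theta$. Its columns at the $x$- and $y$-objects are given in the following table.
\[
\begin{array}{lcccc}\toprule
\text{object}&y_0&y_v,\ v\in[k]&x_{u,v},\ v\in[k]&x_{u',v},\ u'\neq u\\ \midrule
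\text{column of }\cn^\theta&w^{y_0,t}&w^{y_v,h_{u,v}(t)}&w^{x_{u,v},t}&(0,\dots,0)\\
\text{outcome}&t&h_{u,v}(t)&t&\\ \bottomrule
\end{array}
\]
The remaining columns are the same for all $\theta$. We specify them individual by individual, taking all levels equal to $1$.

If $i$ is not regular, there are $v$ and $a\in L$ such that $w_i^{y_v,t}\neq a$ for all $t\in L$. She puts $g_v$ in category $a$, puts the other $g$-objects in category $0$, and claims no test. Her entry at $y_v$ is never $a$, so her row belongs to $\A$ in every $\cn^\theta$.

If $i$ is regular, choose $u,v,t$ for which the equality in \eqref{eq:match} fails. She puts all $g$-objects in category $0$ and claims only the test $(u,t^*)$, where $t^*=w_i^{y_0,t}$. We check (A3) for her row in $\cn^{(u',t')}$. If $t'\neq t$, her entry at $y_0$ is not $t^*$. If $u'\neq u$, her entry at $x_{u,v}$ is $0$. If $(u',t')=(u,t)$, her entries at $x_{u,v}$ and $y_v$ differ. So her row also belongs to $\A$ in every $\cn^\theta$.

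By independence, the outcomes $\beta(\cn^\theta)$ all flag the same tests and agree on the $g$-objects. If they flag a test $\theta$, then the table shows that $\beta(\cn^\theta)$ violates (A5). So by (A6) they put some $g_v$ in a category $a\neq0$. Take any $\cn^\theta$, replace its column at $y_v$ by $w^{y_v,a}$, and replace all its columns at $x$-objects by zero columns. Every row is still in $\A$. The outcome now puts both $g_v$ and $y_v$ in category $a$, which contradicts (A2).

\smallskip
\emph{Sufficiency.} We may assume that $n=n_0$ and identify $N$ with $H$. Let $\iota$ be the individual all of whose maps $\iota_{u,v}$ are the identity. At a given profile, call the test $(u,t)$ \emph{selected} if for every $a\in L^k$, some individual $h$ who claims $(u,t)$ has $h_{u,v}(t)=a_v$ for all $v\in[k]$. Define the outcome $b$ as follows.
\begin{itemize}
\item $b(y_v)=t$ if the column at $y_v$ is constant and equal to $t\in L$. Otherwise $b(y_v)=0$.
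\item $b(x_{u,v})=t$ if the column at $x_{u,v}$ is $(h_{u,v}(t))_{h\in H}$, where $t\in L$. Otherwise $b(x_{u,v})=0$. These $\ell$ columns are distinct, as the entry of $\iota$ shows.
\item $b(g_v)$ is the largest entry of the column at $g_v$.
\item $b$ claims $\theta$ if and only if $\iota$ does. If $\theta$ is selected, the level of $b$ at $\theta$ is the maximum of $2$ and the level of $\iota$ at $\theta$. Otherwise it is $1$.
\end{itemize}
Thus $b$ flags exactly the selected tests.

This function is independent. The only objects to check are $e_\theta$ and $e'_\theta$. By (A1), either column reveals who claims $\theta$, and hence whether $\theta$ is selected. At either object, the outcome is $0$ if the entry of $\iota$ is $0$, and otherwise that entry is the level of $\iota$.

It is also citizen sovereign. Again only $e_\theta$ and $e'_\theta$ need checking. If nobody claims $\theta$, or only $\iota$ does, then $\theta$ is not selected. This yields the outcomes $(0,1)$ and $(1,0)$ on the pair $(e_\theta,e'_\theta)$. If everybody other than $\iota$ claims $\theta$, then $\theta$ is selected, because each $a\in L^k$ is realized by at least two individuals. Varying the row of $\iota$ then yields $(0,p)$ and $(p,0)$ for all $p\geq2$.

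It remains to show that $b\in\A^+$. Condition (A1) holds by construction. If $b(g_v)=b(y_v)\neq0$, then an individual attaining the maximum at $g_v$ violates (A2). Conditions (A3) and (A4) are inherited from $\iota$. Indeed, $b$ makes the same claims as $\iota$, its nonzero entries at $x$- and $y$-objects agree with those of $\iota$, and its entries at $g$-objects are at least those of $\iota$.

Suppose that $b$ violates (A5) at $(u,t)$, and put $a_v=b(y_v)$ for $v\in[k]$. As $(u,t)$ is selected, some $h$ who claims it has $h_{u,v}(t)=a_v$ for all $v\in[k]$. Her row has $t$ at $y_0$, and $a_v$ at both $x_{u,v}$ and $y_v$. This contradicts (A3).

Finally, suppose that $b$ violates (A6). Then all individuals put all $g$-objects in category $0$, and no test is selected. For each test $(u,t)$, choose $a^{u,t}\in L^k$ witnessing that it is not selected. The individual $h$ given by $h_{u,v}(t)=a^{u,t}_v$ then claims no test, which contradicts (A4).
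\end{proof}

For the second lemma, let $r_0,\dots,r_\ell$ be distinct positive integers with $r_1=1$ and $r_1+\dots+r_\ell\geq4$. Let $Y$ be a set of $r_0+\dots+r_\ell$ objects. Let $S\subseteq P^Y$ consist of the assignments that put exactly $r_p$ objects in each category $p$. Let $T\subseteq P^Y$ consist of the assignments with at most one nonzero entry. Put $\K=S\cup T$. Example~\ref{ex:jury} is the case $(r_0,r_1,r_2)=(2,1,3)$.

\begin{lemma}\label{lem:rigid}
Every independent CAF on $\K$ is constant, is a dictatorship, or has all its outcomes in $T$. If $n\geq2\ell-1$, there is an anonymous, citizen sovereign and independent CAF on $\K$ with all its outcomes in $T$.
\end{lemma}

\begin{proof}
We begin with a map $\phi:\K\to\K$ of the form $\phi(c)(y)=\phi_y(c(y))$, and show the following:
\begin{equation}\label{eq:unary}
\text{if $\phi$ takes a value in $S$, then $\phi$ is constant or the identity.}
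\end{equation}
Each of $S$ and $T$ is connected by steps that change at most two objects, while an element of $S$ and an element of $T$ differ on at least three. Hence each of $\phi(S)$ and $\phi(T)$ lies entirely in $S$ or entirely in $T$.

Suppose that $\phi(T)\subseteq S$. The image of any element of $T$ differs from $\phi(0,\dots,0)$ on at most one object. Both lie in $S$, so they are equal. Thus each $\phi_y$ is constant.

Otherwise $\phi(S)\subseteq S$. Given $y\neq y'$ and $p\neq q$, take $c\in S$ with $c(y)=p$ and $c(y')=q$, and swap these two entries. The two images have the same category counts, so
\[
\{\phi_y(p),\phi_{y'}(q)\}=\{\phi_y(q),\phi_{y'}(p)\}
\]
as multisets. If some $\phi_y$ is not constant, then for each $p$ we can choose $q$ with $\phi_y(q)\neq\phi_y(p)$, and we obtain $\phi_{y'}(p)=\phi_y(p)$. So all objects use the same map $\pi$. It is a permutation because the $r_p$ are positive, and it is the identity because they are distinct. This proves \eqref{eq:unary}.

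Now let $\alpha$ be an independent CAF on $\K$ with some outcome in $S$. The \emph{response map} of individual $i$ at a profile is the map $\K\to\K$ obtained by varying her row. At a profile with outcome in $S$, each response map is constant or the identity by \eqref{eq:unary}. If they are constant at all such profiles, then changing one row at a time shows that $\alpha$ is constant.

Otherwise the response map of some individual $d$ at some profile $\cn$ is the identity. Take $i\neq d$, and let $d$ report any $c\in S\setminus\{c_i\}$. The outcome is $c$. The response map of $i$ at this new profile sends $c_i$ to $c$, so it is not the identity and must be constant. Therefore, after any change to the row of $i$, the response map of $d$ still fixes every element of $S\setminus\{c_i\}$. As $|S|\geq3$, it is still the identity by \eqref{eq:unary}. Changing the other rows one at a time shows that $d$ is a dictator.

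For the second statement, put an object in category $p\in L$ if exactly $n-p+1$ individuals put it in category $1$, and in category $0$ if there is no such $p$. This function is anonymous, independent and citizen sovereign. A nonzero outcome requires at least $n-\ell+1>n/2$ entries equal to $1$. No row has two such entries, so the outcome lies in $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a set $Y$ of $\rho k$ objects, disjoint from $X'$. Let $r_1=1$, let $r_p=p+1$ for $2\leq p\leq\ell$, and let $r_0=\rho k-(r_1+\dots+r_\ell)$. Since $4\leq r_1+\dots+r_\ell<\rho^2\leq k$, these numbers meet the requirements of Lemma~\ref{lem:rigid}. Moreover,
\[
|S|\geq\rho k\binom{\rho k-1}{3}\geq2\rho k^2\geq\rho|X'|,
\]
so there is a surjection $z\mapsto(x_z,p_z)$ from $S$ onto $X'\times P$. On the objects $Y\cup X'$, define
\[
\D=\{(z,c)\in S\times\A : c(x_z)=p_z\}\ \cup\ (T\times\A^+).
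\]
The set $\A^+$ is nonempty by Lemma~\ref{lem:count}. The projections of $\D$ on $Y$ and on $X'$ are therefore $\K$ and $\A$. Hence $\D$ is a domain, and an independent CAF $\alpha$ on $\D$ induces independent CAFs $\alpha^Y$ on $\K$ and $\alpha^{X'}$ on $\A$.

Let $\alpha$ be citizen sovereign and independent. Then $\alpha^Y$ is not constant, and Lemma~\ref{lem:rigid} leaves two cases.

Suppose first that $\alpha^Y$ is the dictatorship of $d$. Given $x\in X'$ and $w\in P^N$, choose for each $i$ a row $(z_i,c_i)\in\D$ with $z_i\in S$ and $(x_{z_i},p_{z_i})=(x,w_i)$. The column at $x$ is $w$. The outcome equals $z_d$ on $Y$ and belongs to $\D$, so $\alpha_x(w)=w_d$. Thus $\alpha$ is a dictatorship.

Suppose next that $\alpha^Y$ has all its outcomes in $T$. Then $\alpha$ is not unanimous. Also $\alpha^{X'}$ has all its outcomes in $\A^+$, so $n\geq n_0$ by Lemma~\ref{lem:count}. This proves (i) and (ii).

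For (iii), note that $n_0\geq2\ell-1$. Use the anonymous CAF of Lemma~\ref{lem:rigid} on $Y$ and the CAF of Lemma~\ref{lem:count} on $X'$. All outcomes lie in $T\times\A^+\subseteq\D$. The part on $Y$ is anonymous and not constant, so it depends on every individual.

Two adjustments remain, and neither affects (i)--(iii). First, split $Y$ into sets $Y_0,\dots,Y_\ell$ of size $k$, and at each object of $Y_p$ rename every category $q$ as $q+p$ modulo $\rho$. Every element of $\K$ has fewer than $k$ nonzero entries, and so has a zero in each $Y_p$. After the renaming, every element of $\D$ is therefore surjective. Second, we have used $k^2+3\rho k+2$ objects. To reach $m$, add objects that are required to be in the same category as one fixed object. An independent CAF must use the same map at all these copies.
\end{proof}

We now show that no domain has a substantially larger finite threshold. For an integer $M\geq1$, put $s=\lceil\sqrt M\,\rceil$ and
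\[
\Gamma_\rho(M)=(\rho!+1)^{s}\,(M+1)^{3s+1}\,(\rho-1)^M.
\]

\begin{theorem}\label{thm:upper}
Let $\D$ be a domain with $m$ objects and $\rho\geq3$ categories. If $\nu(\D)$ is finite, then $\nu(\D)\leq2\,\Gamma_\rho\bigl((\rho-1)m+4\bigr)$.
\end{theorem}

One could shrink a society by fixing a column for each object and category, and merging the individuals who agree on all these columns. This only gives a bound of about $\rho^{\rho m}$. To reach the right rate, we replace individuals by committees that themselves use the given CAF. The next lemma bounds the number of people needed to staff these committees.

Let $J$ be a finite set of \emph{positions}, with a map $f_j:P^N\to P$ for each $j\in J$. The \emph{value} of a matrix with rows indexed by $N$ and columns indexed by $J$ is the vector of $P^J$ obtained by applying $f_j$ to column $j$. A set $R\subseteq P^J$ is \emph{closed} if it contains the value of every matrix whose rows lie in $R$. A set $G\subseteq P^J$ is \emph{generating} if no closed set other than $P^J$ contains it. The \emph{diagonal} of $f_j$ is the map $\delta_j(p)=f_j(p,\dots,p)$.

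\begin{lemma}\label{lem:generate}
Let $|J|=M\geq1$. Suppose that each $f_j$ is onto, depends on at least two individuals, and satisfies $\delta_j\circ\delta_j=\delta_j$. Then there is a generating set with at most $\Gamma_\rho(M)$ elements.
\end{lemma}

\begin{proof}
We construct a set $\Omega\subseteq P^J$ with $|\Omega|\leq(M+1)(\rho!+1)^s$ and the following property.
\begin{quote}
$(*)$ For every closed $R\neq P^J$, there are $\tau\notin R$ and $\omega\in\Omega$ that agree in at most $3s$ positions.
\end{quote}
The vectors that agree with some $\omega\in\Omega$ in at most $3s$ positions then form a generating set. Their number is at most $|\Omega|(M+1)^{3s}(\rho-1)^M\leq\Gamma_\rho(M)$.

\smallskip
\emph{Step 1: sorting the positions.} Every value of $\delta_j$ is a fixed point of $\delta_j$. We rename the categories separately at each position. If $\delta_j$ is constant, we call its value $0$. Otherwise we take two of its fixed points and call them $0$ and $1$, in such an order that $f_j$ takes the value $1$ at least as often as $0$ on $\{0,1\}^N$.

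For $I\subseteq N$, let $\langle p\rangle_I$ be the column equal to $p$ on $I$ and to $0$ elsewhere. Put $\psi_{j,I}(p)=f_j(\langle p\rangle_I)$, and let $W_{j,I}$ be the set of periodic points of $\psi_{j,I}$. The map $\psi_{j,I}$ fixes $0$ and permutes $W_{j,I}$. Inverses will always refer to this permutation.

Call $j$ \emph{$I$-mobile} if $|W_{j,I}|\geq2$ and there is a column $w$ with entries in $W_{j,I}$, equal to some $p$ throughout $I$, such that $f_j(w)\in W_{j,I}\setminus\{\psi_{j,I}(p)\}$. We need two sufficient conditions.
\begin{enumerate}
\item[(M1)] If $\delta_j$ is constant and $\psi_{j,I}(a)\neq0$ for all $a\neq0$, then $j$ is $I$-mobile. Indeed, $\psi_{j,I}$ has a periodic point $p\neq0$, and we may take $w=(p,\dots,p)$.
\item[(M2)] If $\psi_{j,\{i\}}$ is a permutation of $P$, then $j$ is $\{i\}$-mobile. Otherwise $f_j(w)=\psi_{j,\{i\}}(w_i)$ for all $w$, and $f_j$ would depend on one individual only.
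\end{enumerate}

As long as there are $s$ unused positions that are $I$-mobile for a common $I$, group them into a \emph{block} $B$ and put $I_B=I$. This produces at most $s$ blocks. For $j\in B$, put $I_j=I_B$, fix a column $w^j$ witnessing mobility, and put $q_j=f_j(w^j)$. For every $I$, fewer than $s$ of the remaining positions are $I$-mobile. We divide these remaining positions into three types.
\begin{itemize}
\item \emph{Type 1:} $\delta_j$ is constant. Put $W_j=\{0\}$.
\item \emph{Type 2:} $\delta_j$ is not constant, some individual $i_j$ satisfies $f_j(w)=w_{i_j}$ for all $w\in\{0,1\}^N$, and $\psi_{j,\{i_j\}}$ is not a permutation of $P$. Put $I_j=\{i_j\}$.
\item \emph{Type 3:} all others. Put $W_j=\{0,1\}$.
\end{itemize}
By (M2), for each $i$, fewer than $s$ positions of type 3 satisfy $f_j(w)=w_i$ on $\{0,1\}^N$.

If $j$ is in a block or of type 2, write $\psi_j=\psi_{j,I_j}$ and $W_j=W_{j,I_j}$. For $j$ of type 2 we have $\{0,1\}\subseteq W_j\neq P$. Every orbit of $\psi_j$ enters $W_j$, so we can fix $a_j\notin W_j$ and $b_j\in W_j$ with $\psi_j(a_j)=\psi_j(b_j)$.

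\smallskip
\emph{Step 2: the set $\Omega$.} Put $\kappa=\rho!$, so that $\psi_j^\kappa$ is the identity on $W_j$. Let $\Omega$ consist of the vectors $\omega$ built as follows.
\begin{itemize}
\item On each block $B$, either choose $r\in\{0,\dots,\kappa-1\}$ and put $\omega_j=\psi_j^r(q_j)$ for all $j\in B$, or put $\omega_j=\max W_j$ for all $j\in B$.
\item At positions of type 1, put $\omega_j=0$.
\item Choose one individual $i$. At positions of type 2, put $\omega_j=b_j$ if $i_j=i$, and $\omega_j=1$ otherwise.
\item At positions of type 3, let $\omega_j$ be the largest value of $f_j$ on $\{0,1\}^N$.
\end{itemize}
There are $\kappa+1$ choices per block, and the choice of $i$ gives at most $M+1$ different results. So $\Omega$ has the required size.

\smallskip
\emph{Step 3: extremal vectors.} For $\sigma\in P^J$, let $Z(\sigma)=\{j:\sigma_j\in W_j\}$. For a block $B$, let
\[
\mu_{B,r}(\sigma)=|\{j\in B:\sigma_j=\psi_j^r(q_j)\}|,
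\]
with $r$ read modulo $\kappa$. Say that $B$ is \emph{settled} at $\sigma$ if $\mu_{B,r}(\sigma)=0$ for some $r$, or if at most one $j\in B$ has $\sigma_j\in W_j\setminus\{0\}$. The \emph{rank} of $B$ at $\sigma$ is $0$ if $B$ is settled, and otherwise it is the positive number
\[
\min_{0\leq r<\kappa}\bigl(\kappa\,\mu_{B,r}(\sigma)+r\bigr).
\]
Let $\Phi(\sigma)$ be the sum of the ranks of the blocks, plus the number of positions $j$ of type 3 with $\sigma_j=1$.

Fix a closed set $R\neq P^J$. Call $\sigma\notin R$ \emph{extremal} if it maximizes $|Z|$ among vectors outside $R$ and, subject to this, minimizes $\Phi$. Let $\sigma$ be any extremal vector. Call a matrix \emph{admissible} if its value is $\sigma$ and, for each $j\in Z(\sigma)$, its column $j$ has entries in $W_j$. Each row $\tau$ of such a matrix has $Z(\tau)\supseteq Z(\sigma)$. As $R$ is closed, some row lies outside $R$. By extremality, every row $\tau\notin R$ satisfies
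\begin{equation}\label{eq:extremal}
Z(\tau)=Z(\sigma)\quad\text{and}\quad\Phi(\tau)\geq\Phi(\sigma).
\end{equation}
One admissible matrix, which we call \emph{standard}, is given by the following table.
\[
\begin{array}{ll}\toprule
\text{position }j&\text{standard column}\\ \midrule
j\in Z(\sigma),\text{ in a block or of type 2}&\langle\psi_j^{-1}(\sigma_j)\rangle_{I_j}\\
j\in Z(\sigma),\text{ of type 1 or 3}&(\sigma_j,\dots,\sigma_j)\\
j\notin Z(\sigma)&\text{a fixed element of }f_j^{-1}(\sigma_j)\\ \bottomrule
\end{array}
\]

\smallskip
\emph{Step 4: all blocks are settled at $\sigma$.} Start from the standard matrix. In each unsettled block whose rank is attained at $r=0$, choose one position $j$ with $\sigma_j=q_j$ and replace its column by $w^j$. The matrix remains admissible. Let $\tau\notin R$ be one of its rows, with index $i$. By \eqref{eq:extremal}, positions outside $Z(\sigma)$ contribute to none of the counts that define $\Phi(\tau)$ or $\Phi(\sigma)$. Consider a block $B$.

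If $i\notin I_B$, then $\tau$ has at most one nonzero entry on $B\cap Z(\sigma)$, so $B$ is settled at $\tau$.

Suppose that $i\in I_B$ and that no column of $B$ was replaced. Then $\tau_j=\psi_j^{-1}(\sigma_j)$ on $B\cap Z(\sigma)$. Hence $\mu_{B,r-1}(\tau)=\mu_{B,r}(\sigma)$ for all $r$, and the number of entries in $W_j\setminus\{0\}$ is unchanged. If $B$ was settled, it stays settled. If not, its rank was attained at some $r\geq1$, and so it decreases.

Suppose that $i\in I_B$ and that column $j\in B$ was replaced. Then $\tau_j\neq\psi_j^{-1}(q_j)$ by the choice of $w^j$, so $\mu_{B,\kappa-1}(\tau)=\mu_{B,0}(\sigma)-1$. The rank at $\tau$ is at most $\kappa\mu_{B,0}(\sigma)-1$, so again it decreases.

Thus settled blocks stay settled, and the rank of every unsettled block decreases. The contribution of type 3 to $\Phi$ is unchanged. By \eqref{eq:extremal}, there is no unsettled block.

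The same argument shows that if an admissible matrix has standard columns on all blocks, then all blocks are settled at each of its rows outside $R$. In particular, the rows of the standard matrix that lie outside $R$ are themselves extremal.

\smallskip
\emph{Step 5: at most $s+1$ positions of type 3 have $\sigma_j=\omega_j$.} At these positions $\omega_j$ is the same for all $\omega\in\Omega$, and $\omega_j\geq1$. If $\sigma_j=\omega_j\geq2$, we can replace column $j$ of the standard matrix by a column in $\{0,1\}^N$ with the same value. Every row then has a larger set $Z$ than $\sigma$, contrary to \eqref{eq:extremal}.

So suppose that there are $s+2\geq3$ positions of type 3 with $\sigma_j=\omega_j=1$. For each of them $f_j$ maps $\{0,1\}^N$ to $\{0,1\}$. By our naming convention, the family $\F_j=\{I\subseteq N:f_j(\langle1\rangle_I)=1\}$ has at least $2^{n-1}$ members.

Take three of these positions, $j,j',j''$, and sets $I\in\F_j$, $I'\in\F_{j'}$ and $I''\in\F_{j''}$. Replace their standard columns by $\langle1\rangle_I$, $\langle1\rangle_{I'}$ and $\langle1\rangle_{I''}$. The matrix remains admissible. By \eqref{eq:extremal} and Step 4, a row outside $R$ has a $1$ at all three positions. Hence $I\cap I'\cap I''\neq\emptyset$.

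In particular, $\F_j$ contains no complement of a member of $\F_{j'}$. By counting, $\F_j=\{I:N\setminus I\notin\F_{j'}\}$. Comparing any two of the families with a third, we see that they all equal one family $\F$, which contains exactly one set from each complementary pair. Any three members of $\F$ meet, so $\F$ is closed under intersection, and its members have a common element $i$. As $|\F|=2^{n-1}$, we get $\F=\{I:i\in I\}$. So $s+2$ positions of type 3 satisfy $f_j(w)=w_i$ on $\{0,1\}^N$, contrary to Step 1.

\smallskip
\emph{Step 6: the positions of types 1 and 2.} Let $I$ be the set of indices of the rows of the standard matrix that lie outside $R$. Make the following changes to the standard matrix.
\begin{itemize}
\item Suppose that $j$ is of type 1, $\sigma_j=0$, and $j$ is not $I$-mobile. By (M1) there is $a\neq0$ with $f_j(\langle a\rangle_I)=0$. Replace the zero column at $j$ by $\langle a\rangle_I$.
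\item Suppose that $j$ is of type 2, $i_j\in I$, and $\sigma_j=\psi_j(b_j)$. Replace the column $\langle b_j\rangle_{\{i_j\}}$ at $j$ by $\langle a_j\rangle_{\{i_j\}}$.
\end{itemize}
The value is still $\sigma$, and only rows with index in $I$ have changed. So some row $\tau$ of the new matrix, with index $i\in I$, lies outside $R$. Let $\tau^\circ$ be row $i$ of the standard matrix. It is extremal, it satisfies $Z(\tau^\circ)=Z(\sigma)$, and it agrees with $\tau$ on the blocks, at type 3, and outside $Z(\sigma)$.

We choose $\omega\in\Omega$ and count its agreements with $\tau$. By Step 4 applied to $\tau^\circ$, every block is settled, so we can choose $\omega$ on each block with at most one agreement. This gives at most $s$ agreements. By Step 5 applied to $\tau^\circ$, type 3 gives at most $s+1$. At a position of type 1, $\tau_j=0$ requires that $\sigma_j=0$ and that $j$ be $I$-mobile. This gives at most $s-1$.

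For type 2 we use the individual $i$ in the definition of $\omega$. If $\sigma_j\notin W_j$, then $\tau_j\notin W_j$, whereas $\omega_j\in W_j$. If $\sigma_j\in W_j$ and $i_j\neq i$, then $\tau_j=0$ and $\omega_j=1$. If $\sigma_j\in W_j$ and $i_j=i$, then the second change ensures that $\tau_j\neq b_j=\omega_j$. So type 2 gives no agreement. The total is at most $3s$, which proves $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha$ be a citizen sovereign and independent CAF on $\D$ that is not essentially a dictatorship. Let $X_1$ be the set of objects $x$ for which $\alpha_x$ depends on at least two individuals. For $x\notin X_1$, the map $\alpha_x$ applies a permutation to the entry of one individual $d_x$.

If $X_1$ is empty, the $d_x$ are not all equal. Keep one of them and merge all other individuals into a second one. This shows that $\nu(\D)=2$. So we assume that $X_1\neq\emptyset$.

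Put $\alpha^{(1)}=\alpha$, and let $\alpha^{(t+1)}$ apply $\alpha$ to the outcomes of $\alpha^{(t)}$ in $n$ disjoint groups of individuals. These CAFs are citizen sovereign and independent. They all have the same set $X_1$, since each group can produce every category. The diagonal of $\alpha^{(t)}_x$ is the $t$-th iterate of that of $\alpha_x$. Replacing $\alpha$ by $\alpha^{(\rho!)}$, we may thus assume that every diagonal $\delta_x$ satisfies $\delta_x\circ\delta_x=\delta_x$. Choose a fixed point $o_x$ of each $\delta_x$.

We build a matrix with at most $(\rho-1)m+4$ positions. For each $x\in X_1$ and $p\neq o_x$, take a position with $f_j=\alpha_x$ and a column of value $p$. Next fix $x^*\in X_1$, and number the individuals so that $\alpha_{x^*}$ depends on individuals $1$ and $2$. Take four more positions with $f_j=\alpha_{x^*}$. The first two carry columns that differ only at individual $1$ and have different values. The last two carry columns that differ only at individual $2$ and have different values.

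Let $G$ be a generating set given by Lemma~\ref{lem:generate}, and write $G_j=(g_j)_{g\in G}$. Row $i$ of our matrix is obtained from the elements of $G$ by taking values of matrices finitely many times. Performing the same steps with $\alpha$ defines an independent map $\beta^i:\D^G\to\D$. If position $j$ belongs to object $x$, then $\beta^i_x(G_j)$ is the entry $(i,j)$ of the matrix. Define an independent CAF for $2|G|$ individuals by
\[
\alpha'(\cn,\cn')=\alpha\bigl(\beta^1(\cn),\beta^2(\cn'),\dots,\beta^n(\cn')\bigr),\qquad\cn,\cn'\in\D^G.
\]

If position $j$ belongs to $x\in X_1$, then $\alpha'_x(G_j,G_j)$ is the value of column $j$. So $\alpha'_x$ takes every value $p\neq o_x$. It also takes the value $o_x$, at the constant column $o_x$. For $x\notin X_1$, the map $\alpha'_x$ applies a composition of permutations to one entry. Hence $\alpha'$ is citizen sovereign.

If $j,j'$ are the first two additional positions, then $\alpha'_{x^*}(G_j,G_j)\neq\alpha'_{x^*}(G_{j'},G_j)$. If they are the last two, then $\alpha'_{x^*}(G_j,G_j)\neq\alpha'_{x^*}(G_j,G_{j'})$. So $\alpha'$ depends on an individual in each half of the society, and it is not essentially a dictatorship. Therefore $\nu(\D)\leq2|G|$, and the bound follows because $\Gamma_\rho$ is increasing.
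\end{proof}

Together, the two theorems determine the exponential growth rate of the largest finite threshold.

\begin{corollary}\label{cor:rate}
For every fixed $\rho\geq3$, as $m\to\infty$,
\[
(\rho-1)^{(\rho-1)m-O(\sqrt m)}\ \leq\ \nu(m,\rho)\ \leq\ (\rho-1)^{(\rho-1)m+O(\sqrt m\log m)}.
\]
In particular, $\nu(m,\rho)^{1/m}\to(\rho-1)^{\rho-1}$. The same bounds hold if we only consider domains $\D\subseteq\C$ on which every unanimous and independent CAF is a dictatorship.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with the largest $k$ such that $k^2+3\rho k+2\leq m$. Then $k^2=m-O(\sqrt m)$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

On the domain of all classifications, \citet{CHOS24} found that unanimity contributes little to the impossibility. \citet{Filmus26} has since described all independent CAFs on that domain and proved a quantitative version of the impossibility. Theorem~\ref{thm:lower} shows that unanimity can become essential after passing to a subset of $\C$, and that this may be invisible in every society of less than exponential size. Part (i) also covers the supportive functions of \citet{DH10}, which give each object a category proposed by some individual, since these are unanimous. In the other direction, Theorem~\ref{thm:upper} says that a citizen sovereign impossibility established for one explicit number of individuals holds for every number.

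The closest general results are those of \citet{Filmus25}. He calls a domain trivial, relative to a given class of relabelings, if every independent CAF either relabels the assignment of one individual or fixes the categories of enough objects to guarantee feasibility. His Theorem~1.3 reduces triviality of a non-degenerate domain to $n=2$. His Theorem~1.7 shows that triviality is equivalent to the unanimous impossibility, provided that the relabelings are permutations and the domain is trivial for $n=1$. Triviality then implies the citizen sovereign impossibility. Our examples show that some proviso of this kind is needed, and that the reduction to two individuals has no counterpart when only citizen sovereign functions are considered.

A small gap of the kind we study is known in universal algebra, in the setting where all coordinates use the same function. \citet{KLP24} give partially ordered sets whose idempotent monotone operations are all projections, and whose surjective monotone operations can depend on more than one variable in arity three but not in arity two. Theorem~\ref{thm:lower} gives an exponential gap for object-specific functions, and Theorem~\ref{thm:upper} shows that its rate is optimal. Very large minimal arities were established for a different class of operations, the near-unanimity operations, by \citet{BD17}. For two categories, where our construction does not apply, \citet{DZ25} study the structure of surjective operations with one function per coordinate.

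As for technique, fixing a column that yields each category at each object is the starting point of Lemma~1 of \citet{CHOS24}. Our Lemma~\ref{lem:count} counts how many different individuals these columns must distinguish. The last part of the dictatorship argument in Lemma~\ref{lem:rigid} is of the pivotal voter kind that they use, following \citet{Yu12}. Passing from one individual to many by fixing rows is also the approach of \citet{Filmus25}. When all the maps $f_j$ coincide, a bound like that of Lemma~\ref{lem:generate} follows from a classical lemma of \citet{Yablonskii58}: an onto operation on $\rho\geq3$ values that depends on two variables is already onto on a product of sets of size $\rho-1$. Generating sets of powers of a single algebra are studied by \citet{Zhuk15}. In Lemma~\ref{lem:generate} the maps may all differ, and the bound must not depend on their number of arguments.

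Two questions remain. The domains of Theorem~\ref{thm:lower} are designed for the purpose and treat the objects very unequally. We do not know how large a finite threshold can be on a domain that is invariant under permutations of the objects, as in Example~\ref{ex:jury}. Also, the CAF of that example is anonymous, while the CAF of Theorem~\ref{thm:lower} is not. It would be interesting to determine the largest finite threshold when anonymity is required.

\end{document}
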